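# Least favorable measures and utility multipliers for robust stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex optimization problems with a second order stochastic dominance constraint, imposed at a compact interval of thresholds and for every measure in a convex weakly compact set of probability densities. On a nonatomic standard probability space we determine, for every $k$, the sets for which all such problems with finite value and a Slater point have a Lagrange multiplier consisting of $k$ measures and $k$ concave utility functions. They are exactly the convex hulls of $k$ density ratio classes. The same condition is equivalent to the existence of $k$ least favorable measures, to a Helly type property of robust dominance, and to an aggregation property of expected utility maximizers. When it fails, a duality gap occurs in a problem with linear data and finitely many scenarios. For law invariant sets we obtain a dichotomy. One measure suffices for the dual sets of expectiles. For every other such set, the number of measures needed in problems with $n$ equally likely scenarios grows linearly with $n$ in the worst case.

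**Keywords** Robust preferences · Stochastic dominance constraints · Least favorable measure · Density ratio class · Duality · Expectiles

**Mathematics Subject Classification (2020)** 90C15 · 90C46 · 90C34 · 60E15 · 91B06

## 1 Introduction

An outcome $X$ *dominates* an outcome $Y$ in the second order under a probability measure $P$, written $X\succeq_P Y$, if
$$\mathbb E_P[u(X)]\ge \mathbb E_P[u(Y)]$$
for all concave nondecreasing functions $u$ of linear growth. Dentcheva and Ruszczyński [7,8] used this relation as a constraint and showed that its Lagrange multiplier is a utility function. The constrained problem is thus equivalent to a problem with one expected utility term in the objective.

In [9] the same authors let the measure vary in a set $\mathcal Q$ and introduced the model
$$\begin{aligned}&\text{minimize}&&f(z)\\&\text{subject to}&&G(z)\succeq_P Y\quad\forall\,P\in\mathcal Q,\\&&&z\in Z_0.\end{aligned}\tag{1}$$
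Their optimality conditions [9, Thm. 1] involve a separate worst-case measure $P_\eta$ for each shortfall threshold $\eta$. Such a multiplier need not have the form of an expected utility, or of a robust preference in the sense of [12,17], where there is only one utility function. Duality for related models was developed in [4,14]. Reformulations and approximations for particular sets $\mathcal Q$ are given in [13,18,20].

In this paper we ask when the utility interpretation of the multiplier survives uncertainty about the measure. Equivalently, when can the robust constraint be replaced by an ordinary dominance constraint under one least favorable measure, or by $k$ such constraints? For convex weakly compact sets of densities on a nonatomic standard space, and under the constraint qualification of [9], Theorem 1 gives a complete answer. The replacement is possible in all convex problems if and only if $\mathcal Q$ is the convex hull of $k$ density ratio classes of DeRobertis and Hartigan [6]. Theorem 2 shows that a law invariant set requires either one measure or, in the worst case, a number proportional to the number of scenarios. The second alternative includes relative entropy balls, $\chi^2$ balls and the dual sets of Average Value at Risk.

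The model for results of this kind is the theorem of Huber and Strassen [15], which ties least favorable pairs in testing to 2-alternating capacities. Least favorable measures for investment problems with a fixed pricing measure are studied in [2,22]. Dominance constraints lead to a different class: the dual sets of Average Value at Risk come from 2-alternating capacities, but no finite $k$ works for them. Representations of incomplete preferences by sets of probability–utility pairs are studied in [11,19]. We ask instead how many pairs are needed to support a decision, a question that goes back to [21] in the case of one measure.

Single density ratio classes have been characterized by invariance properties in [23]. The closest earlier result known to us is due to Bellini, Mao, Wang and Wu [1]. They characterize the corresponding functionals, called duet expectiles, by an axiom on sums of acts having the same disappointment event. The additivity property behind their axiom is also the basis of our sufficiency proof. Most of our work concerns necessity, where no additivity is assumed and $k$ classes must be recovered at once.

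We use the following notation. The reference space is $(\Omega,\mathcal F,P_0)$, with expectation $\mathbb E$, and $\mathbb E[V;B]=\mathbb E[V\mathbb 1_B]$. The space is *nonatomic standard* if it is isomorphic, modulo null sets, to $[0,1)$ with Lebesgue measure. We fix conjugate exponents $p,q\in[1,\infty]$. Weak topologies on $\mathcal L_p$ and $\mathcal L_q$ refer to their pairing with each other. Measures are identified with their densities with respect to $P_0$. We write $V_\pm=\max(\pm V,0)$ and $[\alpha,\beta]=\{d:\alpha\le d\le\beta\text{ a.s.}\}$.

The cone of concave nondecreasing Lipschitz functions on $\mathbb R$ is denoted by $\mathcal U$. Its subcone $\mathcal U_{[a,b]}$ consists of the functions
$$u(x)=-\int_{[a,b]}(\eta-x)_+\,\nu(\mathrm d\eta),\tag{2}$$
where $\nu$ is a finite nonnegative measure.

## 2 Robust stochastic dominance and density ratio classes

Throughout the paper, $\mathcal Q\subset\mathcal L_q$ is a nonempty, convex and weakly compact set of probability densities. Sets that are not dominated by one measure, such as Wasserstein balls on a continuum, are outside this setting. We define
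$$\sigma(V)=\max_{P\in\mathcal Q}\mathbb E_P[V],\qquad \delta(\varepsilon)=\sup\{P(A):P\in\mathcal Q,\ P_0(A)\le\varepsilon\}.$$
The set $\mathcal Q$ is weakly compact in $\mathcal L_1$, so $\delta(\varepsilon)\to0$ as $\varepsilon\to0$ by the Dunford–Pettis theorem. In particular, $\sigma$ is continuous along uniformly bounded, almost surely convergent sequences.

The cone $\mathcal C=\{cP:c\ge0,\ P\in\mathcal Q\}$ is convex and closed in $\mathcal L_1$. By separation,
$$d\in\mathcal C\iff \mathbb E[dV]\le0\ \text{ for all }V\in\mathcal L_\infty\text{ with }\sigma(V)\le0.\tag{3}$$

For a benchmark $Y\in\mathcal L_p$ we put
$$\Delta_\eta(X)=(\eta-X)_+-(\eta-Y)_+.$$
It is well known that $X\succeq_PY$ if and only if $\mathbb E_P[\Delta_\eta(X)]\le0$ for all $\eta\in\mathbb R$.

**Definition 1** ([9]) The outcome $X$ *dominates $Y$ robustly* if $X\succeq_PY$ for all $P\in\mathcal Q$.

**Definition 2** ([6]) Let $\alpha,\beta\in\mathcal L_q$ satisfy $0\le\alpha\le\beta$ and $\mathbb E[\alpha]>0$. The convex set
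$$\mathcal R(\alpha,\beta)=\{d/\mathbb E[d]:d\in[\alpha,\beta]\}$$
is called a *density ratio class*.

With such a class we associate the functional
$$\psi(V)=\max_{d\in[\alpha,\beta]}\mathbb E[dV]=\mathbb E[\beta V_+-\alpha V_-].\tag{4}$$

**Proposition 1** *For every density ratio class the following statements hold.*

(a) *The interval $[\alpha,\beta]$ is weakly compact.*

(b) *For fixed $X,Y\in\mathcal L_p$, the mapping $u\mapsto\psi(u(Y)-u(X))$ is additive and positively homogeneous on $\mathcal U$. At the function (2) its value is $\int\psi(\Delta_\eta(X))\,\nu(\mathrm d\eta)$.*

(c) *The quantity $\psi(\Delta_\eta(X))$ is continuous in $\eta$. As a function of $X$, it is convex, nonincreasing and weakly lower semicontinuous.*

*Proof* The interval is the image of the weak\* compact set $\{\theta\in\mathcal L_\infty:0\le\theta\le1\}$ under the continuous mapping $\theta\mapsto\alpha+\theta(\beta-\alpha)$. This proves (a).

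For $V=u(Y)-u(X)$, the maximum in (4) is attained at $d=\beta\mathbb 1_{\{X<Y\}}+\alpha\mathbb 1_{\{X\ge Y\}}$, which does not depend on $u$. Together with Fubini's theorem, this gives (b).

Finally, $\psi(\Delta_\eta(X))$ is the supremum of $\mathbb E[d\theta(\eta-X)]-\mathbb E[d(\eta-Y)_+]$ over $d\in[\alpha,\beta]$ and measurable $0\le\theta\le1$. These functions are affine, nonincreasing and weakly continuous in $X$, and uniformly Lipschitz in $\eta$. This gives (c). □

We shall use the following form of Fan's minimax theorem [10]. Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $F:A\times B\to\mathbb R$ is convex and lower semicontinuous in the first argument and concave in the second, then $\min_A\sup_BF=\sup_B\min_AF$.

## 3 The optimization problem and its multipliers

Let $Z_0$ be a nonempty convex subset of a vector space, let $f:Z_0\to\mathbb R$ be convex, and let $G:Z_0\to\mathcal L_p$ be concave in the almost sure order. As in [9], we restrict the thresholds in (1) to an interval $[a,b]$. For $\mathcal P\subset\mathcal Q$ we define
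$$\operatorname{val}(\mathcal P)=\inf\big\{f(z):z\in Z_0,\ \mathbb E_P[\Delta_\eta(G(z))]\le0\ \ \forall\,\eta\in[a,b],\ \forall\,P\in\mathcal P\big\}.\tag{5}$$
The robust problem corresponds to $\mathcal P=\mathcal Q$.

**Definition 3** The problem is *regular* if $\operatorname{val}(\mathcal Q)>-\infty$ and some $\tilde z\in Z_0$ satisfies $\max_{a\le\eta\le b}\sigma(\Delta_\eta(G(\tilde z)))<0$.

The last inequality is the uniform robust dominance condition of [9]. For $\mathbf P=(P_1,\dots,P_k)\in\mathcal Q^k$ and $\mathbf u=(u_1,\dots,u_k)\in\mathcal U^k$ we introduce the Lagrangian
$$L(z;\mathbf P,\mathbf u)=f(z)+\sum_{i=1}^k\mathbb E_{P_i}\big[u_i(Y)-u_i(G(z))\big].$$

Let $\mathcal B$ be a finite measurable partition of $\Omega$; empty cells are allowed. We call the data *finite linear on $\mathcal B$* if $Z_0$ is a polytope, $f$ and $G$ are affine, and $Y$ and all $G(z)$ are constant on the cells of $\mathcal B$. In statement (v) below, this means that $\mathcal X=G(Z_0)$ for such data.

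**Theorem 1** *Let $k\ge1$ and consider the following statements.*

(i) *The set $\mathcal Q$ is the convex hull of the union of $k$ density ratio classes, not necessarily distinct.*

(ii) *For every regular problem there exist $\mathbf P\in\mathcal Q^k$ and $\mathbf u\in\mathcal U_{[a,b]}^k$ such that*
$$\operatorname{val}(\mathcal Q)=\inf_{z\in Z_0}L(z;\mathbf P,\mathbf u).$$

(iii) *For every regular problem,*
$$\operatorname{val}(\mathcal Q)=\sup_{\mathbf P\in\mathcal Q^k}\operatorname{val}(\{P_1,\dots,P_k\}).$$

(iv) *For every regular problem,*
$$\operatorname{val}(\mathcal Q)=\sup_{\mathbf u\in\mathcal U_{[a,b]}^k}\ \inf_{z\in Z_0}\Big\{f(z)+\sum_{i=1}^k\sigma\big(u_i(Y)-u_i(G(z))\big)\Big\}.$$

(v) *Let $Y\in\mathcal L_p$, and let $\mathcal X\subset\mathcal L_p$ be convex and weakly compact. If for every $\mathbf P\in\mathcal Q^k$ some $X\in\mathcal X$ satisfies $X\succeq_{P_i}Y$ for $i=1,\dots,k$, then some $X\in\mathcal X$ dominates $Y$ robustly.*

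(vi) *For any $Z_0$ and $G$ as above, suppose that $\hat z$ maximizes over $Z_0$ a finite nonempty sum $\sum_j\mathbb E_{Q_j}[v_j(G(z))]$, with $Q_j\in\mathcal Q$ and strictly increasing $v_j\in\mathcal U$. Then $\hat z$ maximizes a sum of this form with $k$ terms.*

*On every probability space, (i) implies (ii)–(vi), and the suprema in (iii) and (iv) are then attained. On a nonatomic standard space all six statements are equivalent. Moreover, if (i) fails on such a space, then each of (ii)–(vi) fails for some finite linear data.*

Consider the case $k=1$. Statement (iii), with the supremum attained, asserts the existence of a least favorable measure. Statement (iv) replaces the constraint by a variational preference [17] with one utility function. Statement (v) says that if each measure admits a dominating outcome, then one outcome dominates under all measures. Statement (vi) says that a decision maximizing a weighted sum of expected utilities is optimal for a single agent whose belief lies in $\mathcal Q$. Statements (v) and (vi) involve no restriction of the thresholds and no constraint qualification.

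For a feasible $z$ and $u\in\mathcal U_{[a,b]}$, we have $\mathbb E_P[u(Y)-u(G(z))]\le0$ for every measure $P$ appearing in the constraints. Hence the right hand sides in (iii) and (iv) lie between $\inf_zL(z;\mathbf P,\mathbf u)$ and $\operatorname{val}(\mathcal Q)$, for all $\mathbf P\in\mathcal Q^k$ and $\mathbf u\in\mathcal U_{[a,b]}^k$. For each individual problem, therefore, (ii) implies (iii) and (iv) with attained suprema.

## 4 Optimality conditions: sufficiency

In this section $\mathcal Q$ is the convex hull of the classes $\mathcal R(\alpha_i,\beta_i)$, $i=1,\dots,k$, and $\psi_i$ are the corresponding functionals (4). Then $\sigma(V)\le0$ if and only if $\psi_i(V)\le0$ for all $i$. The same holds for strict inequalities.

**Lemma 1** *Suppose that $\mathbf u\in\mathcal U^k$ and $c\in\mathbb R$ satisfy*
$$f(z)+\sum_{i=1}^k\psi_i\big(u_i(Y)-u_i(G(z))\big)\ge c\quad\forall\,z\in Z_0.\tag{6}$$
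*Then there exist $\mathbf P\in\mathcal Q^k$ and positive multiples $\hat u_i$ of $u_i$ such that $L(z;\mathbf P,\hat{\mathbf u})\ge c$ for all $z\in Z_0$.*

*Proof* The function $f(z)+\sum_i\mathbb E[d_i(u_i(Y)-u_i(G(z)))]$ is convex in $z$. It is affine and continuous in $(d_1,\dots,d_k)$ on the weakly compact set $\prod_i[\alpha_i,\beta_i]$. By the minimax theorem, applied to its negative, some choice of the $d_i$ makes it at least $c$ for all $z$. We take $P_i=d_i/\mathbb E[d_i]$ and $\hat u_i=\mathbb E[d_i]u_i$. □

*Proof that (i) implies (ii)–(vi)* The constraints of the robust problem can be written as
$$\psi_i(\Delta_\eta(G(z)))\le0,\quad\eta\in[a,b],\quad i=1,\dots,k.$$
By Proposition 1(c), the left hand sides define a convex mapping from $Z_0$ to the $k$th power of the space of continuous functions on $[a,b]$. For a regular problem, its value at $\tilde z$ is interior to the nonpositive cone. The Lagrange multiplier theorem for convex problems with a Slater point and finite value [16, Sect. 8.3, Thm. 1] gives finite nonnegative measures $\nu_i$ such that
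$$\operatorname{val}(\mathcal Q)=\inf_{z\in Z_0}\Big\{f(z)+\sum_i\int\psi_i(\Delta_\eta(G(z)))\,\nu_i(\mathrm d\eta)\Big\}.$$
Define $u_i$ from $\nu_i$ by (2). Proposition 1(b) yields (6) with $c=\operatorname{val}(\mathcal Q)$. Lemma 1 and weak duality give (ii), and hence (iii) and (iv).

To prove (v), suppose that $\mathcal X\ne\emptyset$ and that no element of $\mathcal X$ dominates $Y$ robustly. Let $\mathcal U_1$ be the convex hull of $0$ and the functions $-(\eta-\cdot)_+$, $\eta\in\mathbb R$. On $\mathcal X\times\mathcal U_1^k$ define
$$\Psi(X,\mathbf u)=\sum_i\psi_i(u_i(Y)-u_i(X)).$$
By Proposition 1, $\Psi$ is affine in $\mathbf u$, and convex and weakly lower semicontinuous in $X$. Also, $\sup_{\mathbf u}\Psi(X,\mathbf u)>0$ for every $X$. The minimax theorem gives $\mathbf u$ with $\min_X\Psi(X,\mathbf u)>0$. We apply Lemma 1 with $Z_0=\mathcal X$, $f=0$ and $G$ the identity. It gives measures $P_1,\dots,P_k$ such that no $X\in\mathcal X$ dominates $Y$ under all of them.

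To prove (vi), put $Y=G(\hat z)$ and write $Q_j=\sum_ic_{ij}d_{ij}$ with $c_{ij}\ge0$ and $d_{ij}\in[\alpha_i,\beta_i]$. Let $u_i=\sum_jc_{ij}v_j$. By Proposition 1(b), for all $z\in Z_0$,
$$0\le\sum_j\mathbb E_{Q_j}\big[v_j(Y)-v_j(G(z))\big]\le\sum_i\psi_i\big(u_i(Y)-u_i(G(z))\big).$$
Lemma 1 with $f=0$ shows that $\hat z$ maximizes $\sum_i\mathbb E_{P_i}[\hat u_i(G(z))]$. Each $\hat u_i$ is zero or strictly increasing, and not all are zero. We remove the zero terms and split a nonzero term to restore their number. □

**Corollary 1** *Let $\mathcal Q=\mathcal R(\alpha,\beta)$. A feasible point $\hat z$ of a regular problem is optimal if and only if there exist $\hat u\in\mathcal U_{[a,b]}$ and $\hat d\in[\alpha,\beta]$ such that*
$$\hat z\in\operatorname*{argmin}_{z\in Z_0}\big\{f(z)-\mathbb E[\hat d\,\hat u(G(z))]\big\},\qquad\mathbb E[\hat d\,\hat u(G(\hat z))]=\mathbb E[\hat d\,\hat u(Y)].$$
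*In this case $\hat d=\beta$ on $\{\hat u(G(\hat z))<\hat u(Y)\}$ and $\hat d=\alpha$ on $\{\hat u(G(\hat z))>\hat u(Y)\}$.*

*Proof* Sufficiency is weak duality. For necessity, take the pair from (ii), rescaled so that $\hat d\in[\alpha,\beta]$, and let $V=\hat u(Y)-\hat u(G(\hat z))$. Then
$$\operatorname{val}(\mathcal Q)\le f(\hat z)+\mathbb E[\hat dV]\le f(\hat z)+\psi(V)\le f(\hat z)=\operatorname{val}(\mathcal Q),$$
and both conditions follow. Whenever they hold, $\mathbb E[\hat dV]=\psi(V)=0$, so the last assertion follows from (4). □

## 5 Necessity: finitely many scenarios

Let $S$ be a finite set and let $K$ be a nonempty compact convex set of probability vectors on $S$. We write $\sigma_K(\varphi)=\max_{r\in K}\langle r,\varphi\rangle$ and $r(A)=\sum_{s\in A}r(s)$. A *ranking* is a mapping $y:S\to\{1,\dots,N\}$, not necessarily onto, such that $\min_{r\in K}r(\{y=1\})>0$.

**Definition 4** The set $K$ is *$k$-representable* if the following holds for every ranking $y$ and all nonnegative multiples $\mu_1,\dots,\mu_N$ of elements of $K$. For the vector $\pi(s)=\sum_{j\ge y(s)}\mu_j(s)$, there exist $r^1,\dots,r^k\in K$ and nonincreasing functions $g_i:\{1,\dots,N\}\to[0,\infty)$ such that
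$$\sum_{i=1}^kg_i(y(s))\,r^i(s)\le\pi(s)\quad\text{for all }s,\tag{7}$$
$$\pi(s)\le\sum_{i=1}^kg_i(y(s)-1)\,r^i(s)\quad\text{if }y(s)\ge2.\tag{8}$$

The functions $g_i$ play the role of marginal utilities. Summing (7) over $\{y=1\}$ gives the bound
$$\sum_ig_i(1)\le\frac{\pi(\{y=1\})}{\min_{r\in K}r(\{y=1\})}.\tag{9}$$

**Lemma 2** *A limit, in the Hausdorff metric, of $k$-representable sets on $S$ is $k$-representable.*

*Proof* Let $K_n\to K$. A ranking for $K$ is a ranking for $K_n$ when $n$ is large. Approximate each $\mu_j$ by a nonnegative multiple of an element of $K_n$, and solve (7)–(8) for $K_n$. The solutions are bounded by (9). Any accumulation point solves (7)–(8) for $K$. □

The *marginal* of $\mathcal Q$ on a partition $\mathcal B=\{B_s:s\in S\}$ is the compact convex set $\{(P(B_s))_{s\in S}:P\in\mathcal Q\}$.

**Lemma 3** *If one of the statements (ii)–(vi) holds for all finite linear data on $\mathcal B$, then the marginal $K$ of $\mathcal Q$ on $\mathcal B$ is $k$-representable.*

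*Proof* Fix $y$, $\mu_j$ and $\pi$ as in Definition 4. Consider the data
$$Z_0=\{x\in\mathbb R^S:\|x-y\|_\infty\le\tfrac14\},\quad G(x)=\sum_sx(s)\mathbb 1_{B_s},\quad f(x)=\langle\pi,x-y\rangle,$$
with $Y=G(y)$ and $[a,b]=[\frac32,N+\frac12]$. We identify random variables that are constant on the cells with vectors. For $x\in Z_0$ we have $\Delta_{j+1/2}(x)=(y-x)\mathbb 1_{\{y\le j\}}$, and therefore
$$f(x)=-\sum_j\langle\mu_j,\Delta_{j+1/2}(x)\rangle.\tag{10}$$
Thus $f\ge0$ on the feasible set, which contains $y$, and $\operatorname{val}(\mathcal Q)=0$. The point $y+\frac14\mathbb 1$ shows that the problem is regular.

We claim that for every $\varepsilon>0$ there exist $r^i\in K$ and $u_i\in\mathcal U$ such that
$$\sum_{i=1}^k\langle r^i,u_i(x)-u_i(y)\rangle\le f(x)+\varepsilon\quad\forall\,x\in Z_0.\tag{11}$$

Under (ii) or (iii), there is $\mathbf P\in\mathcal Q^k$ such that $f(x)>-\varepsilon$ whenever $x\in Z_0$ and $G(x)\succeq_{P_i}Y$ for all $i$. Under (v), we get the same conclusion from the set $\mathcal X=G(\{x\in Z_0:f(x)\le-\varepsilon\})$, which contains no robustly dominating outcome. The supremum of $L(x;\mathbf P,\mathbf u)$ over $\mathbf u\in\mathcal U^k$ equals $f(x)$ if these $k$ dominance relations hold, and $+\infty$ otherwise. Hence $\min_x\sup_{\mathbf u}L>-\varepsilon$, and the minimax theorem gives (11).

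Under (iv), there is $\mathbf u$ with $\min_x\max_{\mathbf P}L>-\varepsilon$. The minimax theorem again gives (11).

Under (vi), write $\mu_j=w_j\rho_j$ with $w_j\ge0$ and $\rho_j\in K$. Put $v_j(t)=\varepsilon t/N-w_j(j+\frac12-t)_+$. By (10), on $Z_0$ we have
$$f_\varepsilon(x):=\sum_j\langle\rho_j,v_j(x)-v_j(y)\rangle=f(x)+\frac\varepsilon N\sum_j\langle\rho_j,x-y\rangle\le f(x)+\varepsilon.$$
The point $y$ maximizes $f_\varepsilon$ over the polytope $\{x\in Z_0:f_\varepsilon(x)\le0\}$. By (vi), it also maximizes over this polytope a function $\Phi(x)=\sum_{i=1}^k\langle r^i,u_i(x)-u_i(y)\rangle$ with strictly increasing $u_i$. Since $f_\varepsilon(y-\frac14\mathbb 1)<0$, there is a multiplier $\lambda\ge0$ with $\Phi\le\lambda f_\varepsilon$ on $Z_0$. Since $\Phi(y+\frac14\mathbb 1)>0$, we have $\lambda>0$. Dividing the $u_i$ by $\lambda$ gives (11).

Now let $g_i(j)=4[u_i(j+\frac14)-u_i(j)]$. These functions are nonnegative and nonincreasing. By concavity, $4[u_i(j)-u_i(j-\frac14)]\le g_i(j-1)$. We apply (11) to the points obtained from $y$ by changing one coordinate by $\pm\frac14$. This gives (7) and (8) up to an error of $4\varepsilon$. As in (9), the $g_i$ remain bounded when $\varepsilon\to0$, and we pass to a convergent subsequence. □

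The next lemma is the main obstruction. It concerns a loss $v$ that can be incurred on any of $M$ interchangeable groups of scenarios. If the loss is strictly acceptable on $M-k$ groups together and unacceptable on a single group, then $k$ measures are not enough.

**Lemma 4** *Let $S\supset T\times\{1,\dots,M\}$, where $M>k$. Assume that $K$ is invariant under every transposition of two points $(t,l)$ and $(t,l')$. Let $v:T\to\mathbb R\setminus\{0\}$, and let $v^l\in\mathbb R^S$ equal $v(t)$ at the points $(t,l)$ and zero elsewhere. If*
$$\sigma_K(v^1+\dots+v^{M-k})<0<\sigma_K(v^1),\tag{12}$$
*then $K$ is not $k$-representable.*

*Proof* Put $D_0=T\times\{1,\dots,M-k\}$ and $D_j=T\times\{M-k+j\}$ for $j=1,\dots,k$. Let $w_j$ equal $v(t)$ at the points $(t,l)\in D_j$ and zero elsewhere. By (12) and invariance, $\sigma_K(w_0)<0$ and $\sigma_K(w_j)>0$ for $j\ge1$. Since $\sigma_K((w_0)_+)\ge\sigma_K(v^1)>0$, there is $\lambda>1$ such that
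$$\varphi_0=\lambda(w_0)_+-(w_0)_-$$
satisfies $\sigma_K(\varphi_0)=0$.

*Step 1: an exchange argument.* Let $j\ge1$. Suppose that $\varphi=\varphi_0$ on $D_0$, that $\varphi=0$ on $D_j$, and that $r$ maximizes $\langle\cdot,\varphi\rangle$ over $K$. We show that
$$\langle r,w_j\rangle<0.\tag{13}$$

Let $U=\lambda v_+-v_-$. For $i=0,\dots,k$, let $\bar r_i(t)$ be the average of $r(t,l)$ over the $l$ with $(t,l)\in D_i$. Transposing a point of $D_0$ with the point of $D_j$ that has the same first coordinate cannot increase $\langle r,\varphi\rangle$. Averaging over such transpositions gives $U(t)\bar r_j(t)\le U(t)\bar r_0(t)$ for every $t$. Consequently,
$$\langle\bar r_j,U\rangle\le\langle\bar r_0,U\rangle\le0,\qquad\langle\bar r_j,v_-\rangle\ge\langle\bar r_0,v_-\rangle>0.$$
In the first chain we used $\sigma_K(\varphi_0)=0$, and in the second $\langle r,w_0\rangle<0$. Inequality (13) now follows from
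$$\lambda\langle r,w_j\rangle=\langle\bar r_j,U\rangle-(\lambda-1)\langle\bar r_j,v_-\rangle.$$

*Step 2: disjoint faces.* For $j=1,\dots,k$ we construct $\varphi_j=\varphi_{j-1}+m_jw_j$ with $m_j>0$ and $\sigma_K(\varphi_j)=0$. We denote the set of maximizers by
$$F_j=\{r\in K:\langle r,\varphi_j\rangle=0\},\quad j=0,\dots,k.$$
Given $\varphi_{j-1}$, the convex function $m\mapsto\sigma_K(\varphi_{j-1}+mw_j)$ vanishes at $0$ and tends to $+\infty$ as $m\to\infty$. Its right derivative at $0$ is $\max_{r\in F_{j-1}}\langle r,w_j\rangle$, which is negative by (13). It therefore has a positive root $m_j$.

If $r\in F_i$ and $i<j$, then (13) gives $\langle r,\varphi_j\rangle=\sum_{i<l\le j}m_l\langle r,w_l\rangle<0$. Thus the nonempty compact sets $F_0,\dots,F_k$ are pairwise disjoint. Furthermore,
$$\kappa=\min_{0\le j\le k}\ \min_{r\in F_j}r(D_j)>0.$$
For $j=0$ this follows from $\sigma_K(w_0)<0$. For $j\ge1$, an element $r\in F_j$ with $r(D_j)=0$ would also belong to $F_{j-1}$.

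*Step 3: a vector that requires every face.* Let $y=2j+1$ at the points of $D_j$ where $v<0$, and $y=2j+2$ at those where $v>0$. Let $y=2k+3$ on the rest of $S$. This is a ranking, because $\sigma_K(w_0)<0$. Choose $\rho_j\in F_j$ and $0<\varepsilon<\kappa^2/4$. Put $\mu_{2j+2}=\varepsilon^j\rho_j$, and let the other vectors $\mu_n$ be zero. Then $\pi=\sum_{l\ge j}\varepsilon^l\rho_l$ on $D_j$.

Suppose that (7)–(8) have a solution. Define
$$c_{ij}=g_i(2j+1)-g_i(2j+3)\ \ (0\le j<k),\qquad c_{ik}=g_i(2k+1),\qquad R_j=\sum_ic_{ij}r^i.$$
On $D_j$ we have $\sum_{l\ge j}R_l=\sum_ig_i(2j+1)r^i$. By (7), this is at most $\pi$ where $v<0$. By (8), it is at least $\pi$ where $v>0$.

On $D_j$, the vectors $\varphi_l$ with $l<j$ vanish, while those with $l\ge j$ coincide and have the sign of $v$. Outside $\bigcup_jD_j$ they all vanish. Hence
$$\sum_lR_l(s)\varphi_l(s)\ge\sum_l\varepsilon^l\rho_l(s)\varphi_l(s),\quad s\in S.$$
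Summation over $s$ gives zero on the right. On the left it gives $\sum_{i,l}c_{il}\langle r^i,\varphi_l\rangle$, a sum of nonpositive terms. So equality holds for every $s$, and all these terms vanish. We conclude that $r^i\in F_l$ whenever $c_{il}>0$, and that
$$\sum_{l\ge j}R_l=\sum_{l\ge j}\varepsilon^l\rho_l\quad\text{on }D_j,\qquad j=0,\dots,k.\tag{14}$$
In particular, $\kappa R_l(S)\le R_l(D_l)\le2\varepsilon^l$ for every $l$.

There are $k+1$ disjoint faces and only $k$ vectors $r^i$, so $R_j=0$ for some $j$. For this $j$, equation (14) gives
$$\kappa\varepsilon^j\le\sum_{l>j}R_l(S)\le4\varepsilon^{j+1}/\kappa.$$
This contradicts the choice of $\varepsilon$. □

## 6 Necessity: nonatomic case

In this section $\Omega=[0,1)$ with Lebesgue measure. Lemma 4 requires a symmetry that $\mathcal Q$ need not have. We create it by adding a second coordinate, which records the behavior of densities on fine random partitions. The construction is in the spirit of Young measures.

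Let $\mathcal I_m$ be the partition of $[0,1)$ into $2^m$ equal intervals. Let $\mathcal D$ be the space of functions on $[0,1)^2$ that are constant on the squares of $\mathcal I_m\times\mathcal I_m$ for some $m$. A set $A$ is *dyadic* if $\mathbb 1_A\in\mathcal D$, and $|A|$ denotes its area.

**Lemma 5** *There is a convex set $\widetilde{\mathcal Q}$ of probability densities $r(\omega,t)$ on $[0,1)^2$, with support function $\tilde\sigma$ on $\mathcal D$, having the following properties.*

(a) *Every element of $\mathcal Q$, regarded as a function of $\omega$ alone, belongs to $\widetilde{\mathcal Q}$. If $V\in\mathcal D$ depends only on $\omega$, then $\tilde\sigma(V)=\sigma(V)$. If $A$ is dyadic, then $\tilde\sigma(\mathbb 1_A)\le\delta(2|A|)$.*

(b) *For all $m$ and all $B,I,I'\in\mathcal I_m$, the set $\widetilde{\mathcal Q}$ is invariant under the exchange of the squares $B\times I$ and $B\times I'$ by translation.*

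(c) *For every $m$, the marginal of $\widetilde{\mathcal Q}$ on $\mathcal I_m\times\mathcal I_m$ is compact and is a Hausdorff limit of marginals of $\mathcal Q$.*

*Proof* On an auxiliary probability space, let $\tau_n:\Omega\to[0,1)$ be a random function that is constant on each interval of $\mathcal I_n$, with independent uniformly distributed values. For $\varphi\in\mathcal D$ define the random variable
$$\zeta_n(\varphi)=\sigma\big(\varphi(\cdot,\tau_n(\cdot))\big).$$
Let $\zeta_n^I(\varphi)$ be obtained by independently resampling the value on $I\in\mathcal I_n$. If $P$ attains the maximum in $\zeta_n(\varphi)$, then $\zeta_n(\varphi)-\zeta_n^I(\varphi)\le2\|\varphi\|_\infty P(I)$. Therefore
$$\sum_I\big(\zeta_n(\varphi)-\zeta_n^I(\varphi)\big)_+^2\le4\|\varphi\|_\infty^2\,\delta(2^{-n}).$$
By the Efron–Stein inequality [3, Thm. 3.1], the variance of $\zeta_n(\varphi)$ is at most the mean of the left hand side. Also, for a dyadic set $A$, the random variable $P_0\{\omega:(\omega,\tau_n(\omega))\in A\}$ has mean $|A|$ and variance at most $2^{-n}$.

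Pass to a subsequence along which $\sum\delta(2^{-n})<\infty$ and the means of $\zeta_n(\varphi)$ converge for each of the countably many rational-valued $\varphi\in\mathcal D$. Since $\zeta_n$ is 1-Lipschitz in the supremum norm, the means converge for all $\varphi\in\mathcal D$. Call the limit $\tilde\sigma(\varphi)$. By Chebyshev's inequality, the Borel–Cantelli lemma and the same Lipschitz property, there is a realization of $(\tau_n)$ for which
$$\zeta_n(\varphi)\to\tilde\sigma(\varphi),\qquad P_0\{\omega:(\omega,\tau_n(\omega))\in A\}\to|A|\tag{15}$$
for all $\varphi\in\mathcal D$ and all dyadic $A$. Thus $\tilde\sigma$ is sublinear and nondecreasing. It agrees with $\sigma$ on functions of $\omega$ alone, and it satisfies $\tilde\sigma(\mathbb 1_A)\le\delta(2|A|)$.

Every linear functional on $\mathcal D$ dominated by $\tilde\sigma$ defines a finitely additive probability on the dyadic sets, bounded by $\delta(2|A|)$. This bound makes it countably additive and makes its Borel extension absolutely continuous. Let $\widetilde{\mathcal Q}$ be the set of densities so obtained. By the Hahn–Banach theorem, $\tilde\sigma$ is the support function of $\widetilde{\mathcal Q}$. By the same theorem, the marginal on $\mathcal I_m\times\mathcal I_m$ consists of all vectors dominated by the restriction of $\tilde\sigma$, so it is compact.

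For $d\in\mathcal Q$, the integral $\iint d(\omega)\varphi(\omega,t)\,\mathrm d\omega\,\mathrm dt$ is the mean of $\mathbb E[d\,\varphi(\cdot,\tau_n(\cdot))]$, which is at most the mean of $\zeta_n(\varphi)$. This completes (a). Applying the exchange in (b) to $\varphi$ does not change the distribution of $\zeta_n(\varphi)$ for $n\ge m$. This proves (b).

For the realization in (15), the sets $\{\omega:(\omega,\tau_n(\omega))\in A\}$, $A\in\mathcal I_m\times\mathcal I_m$, form a partition of $\Omega$. The support function of the marginal of $\mathcal Q$ on this partition is the restriction of $\zeta_n$. For compact convex subsets of a simplex, pointwise convergence of support functions is Hausdorff convergence. This proves (c). □

For $r\in\widetilde{\mathcal Q}$ and $I\in\mathcal I_m$ we write $r_I(\omega)=2^m\int_Ir(\omega,t)\,\mathrm dt$.

**Lemma 6** *Assume that all marginals of $\mathcal Q$ on finite partitions are $k$-representable. For $r\in\widetilde{\mathcal Q}$ and $m\ge1$, let $\alpha=\min_{I\in\mathcal I_m}r_I$ and $\beta=\max_{I\in\mathcal I_m}r_I$. Then $[\alpha,\beta]\subset\mathcal C$.*

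*Proof* We first show that $r_I\in\mathcal C$. Otherwise, (3) gives $V\in\mathcal L_\infty$ with $\sigma(V)\le0<\mathbb E[Vr_I]$. After subtracting a small constant and approximating, we may assume that
$$\sigma(V)<0<\mathbb E[Vr_I]$$
and that $V$ is a dyadic step function without zeros. Choose $n\ge m$ so that $V$ is constant on the intervals of $\mathcal I_n$, and so that $M=2^n$ satisfies $M>k$ and
$$\sigma(V)+\|V\|_\infty\,\delta(2k/M)<0.\tag{16}$$

Let $K$ be the marginal of $\widetilde{\mathcal Q}$ on $\mathcal I_n\times\mathcal I_n$. Identify this partition with $T\times\{1,\dots,M\}$, where $T=\mathcal I_n$, and let $v$ be the vector of values of $V$. Lemma 5(b) gives the invariance required in Lemma 4. Lemma 5(a), subadditivity and (16) give the first inequality in (12).

The numbers $\sigma_K(v^l)$ are all equal. The sum of the $v^l$ corresponding to subintervals of $I$ has a positive integral with respect to $r$, so these numbers are positive. This is the second inequality in (12). Hence $K$ is not $k$-representable, which contradicts Lemmas 2 and 5(c).

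Next, let $I(\cdot):\Omega\to\mathcal I_m$ be constant on the intervals of some $\mathcal I_n$, and fix $I_1\in\mathcal I_m$. Finitely many exchanges from Lemma 5(b) transform $r$ into a density $r'\in\widetilde{\mathcal Q}$ with $r'_{I_1}(\omega)=r_{I(\omega)}(\omega)$. This function therefore belongs to $\mathcal C$. Since $\mathcal C$ is closed in $\mathcal L_1$, the same is true for every measurable $I(\cdot)$. In particular,
$$\beta\mathbb 1_E+\alpha\mathbb 1_{\Omega\setminus E}\in\mathcal C\quad\forall\,E\in\mathcal F.\tag{17}$$
If $d\in[\alpha,\beta]$ and $V\in\mathcal L_\infty$ satisfies $\sigma(V)\le0$, then (17) gives $\mathbb E[dV]\le\mathbb E[\beta V_+-\alpha V_-]\le0$. By (3), $d\in\mathcal C$. □

*End of the proof of Theorem 1* Suppose that one of (ii)–(vi) holds for all finite linear data. By Lemma 3, all marginals of $\mathcal Q$ are $k$-representable. By Lemmas 2 and 5(c), so are the marginals of $\widetilde{\mathcal Q}$ on the partitions $\mathcal I_m\times\mathcal I_m$. We shall prove (i).

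*Step 1: a compact family of classes.* Fix a positive integer $\gamma$ with $\delta(1/\gamma)\le\frac12$. Suppose that $0\le\alpha\le\beta$ and $[\alpha,\beta]\subset\mathcal C$. If $P_0(E)=1/\gamma$, then the function in (17) has at most half of its mass on $E$. Hence $\mathbb E[\beta;E]\le\mathbb E[\alpha]$. Summing over a partition into $\gamma$ such sets gives $\mathbb E[\beta]\le\gamma\,\mathbb E[\alpha]$.

For the pair in Lemma 6 we also have $\mathbb E[\alpha]\le1\le\mathbb E[\beta]$. Therefore
$$1/\gamma\le\mathbb E[r_I]\le\gamma\qquad\forall\,r\in\widetilde{\mathcal Q},\ I\in\mathcal I_m,\ m\ge1.\tag{18}$$

Define
$$\mathcal H=\{(\alpha,\beta):0\le\alpha\le\beta,\ \mathbb E[\beta]=1,\ [\alpha,\beta]\subset\mathcal C\}.$$
Both components lie in the weakly compact set $\{cP:0\le c\le1,\ P\in\mathcal Q\}$. The inclusion $[\alpha,\beta]\subset\mathcal C$ is equivalent to the weakly closed conditions (17). Thus $\mathcal H$ is weakly compact in $\mathcal L_1\times\mathcal L_1$. Its elements satisfy $\mathbb E[\alpha]\ge1/\gamma$ and $\mathcal R(\alpha,\beta)\subset\mathcal Q$.

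For $P\in\mathcal Q$ and $n\ge1$, let $\mathcal H(P,n)$ be the set of tuples $(\alpha_i,\beta_i)_{i=1}^k\in\mathcal H^k$ for which some $c\in[0,2\gamma]^k$ satisfies
$$\sum_ic_i\mathbb E[\alpha_i;B]-\frac1n\le P(B)\le\sum_ic_i\mathbb E[\beta_i;B]+\frac1n\tag{19}$$
for every union $B$ of intervals of $\mathcal I_n$. This set is the projection of a compact set, so it is compact. It decreases as $n$ increases.

*Step 2: the finite intersection property.* Fix $n$ and $P_1,\dots,P_J\in\mathcal Q$. By repeating measures, we may assume that $J$ is a power of two. Put $\varepsilon=1/(4n)$, and choose $m\ge n$ so large that $h=2^m/J$ satisfies $h\ge2$ and
$$\varepsilon^{-J}\gamma^2/(h-1)\le1/(2n).$$

Let $I_1,\dots,I_{2^m}$ be the intervals of $\mathcal I_m$. Assign the rank $l$ to the squares contained in $\Omega\times I_l$. By (18), this is a ranking for the marginal of $\widetilde{\mathcal Q}$ on $\mathcal I_m\times\mathcal I_m$. Let $\mu_{jh}$ be $\varepsilon^j$ times the marginal of $P_j\in\widetilde{\mathcal Q}$, for $j=1,\dots,J$, and let the other $\mu_l$ be zero. Write $\pi_j=\sum_{j'\ge j}\varepsilon^{j'}P_{j'}$.

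Definition 4 provides $r^1,\dots,r^k\in\widetilde{\mathcal Q}$ and nonincreasing functions $g_i\ge0$ such that
$$\sum_ig_i(l)\,\mathbb E[r^i_{I_l};B]\le\pi_j(B)\le\sum_ig_i(l-1)\,\mathbb E[r^i_{I_l};B].\tag{20}$$
Here $(j-1)h<l\le jh$, the set $B$ is any union of intervals of $\mathcal I_m$, and the second inequality is asserted for $l\ge2$. Taking $l=1$ and $B=\Omega$, and using (18) and $\pi_1(\Omega)\le1$, we get $\sum_ig_i(1)\le\gamma$.

Fix $j$. By monotonicity, one of the $h-1$ indices $l$ with $(j-1)h+2\le l\le jh$ satisfies
$$\sum_i\big[g_i(l-1)-g_i(l)\big]\le\gamma/(h-1).$$
For this $l$ put $d_j=\varepsilon^{-j}\sum_ig_i(l)\,r^i_{I_l}$. We have $|\varepsilon^{-j}\pi_j(B)-P_j(B)|\le2\varepsilon$. Together with (18) and (20), this gives
$$\big|\mathbb E[d_j;B]-P_j(B)\big|\le\varepsilon^{-j}\gamma^2/(h-1)+2\varepsilon\le1/n.\tag{21}$$

Let $(\alpha_i,\beta_i)\in\mathcal H$ be the pair obtained from $r^i$ and $m$ in Lemma 6, rescaled so that $\mathbb E[\beta_i]=1$. These pairs do not depend on $j$. By construction, for each $j$ there are $c_i\ge0$ with
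$$\sum_ic_i\alpha_i\le d_j\le\sum_ic_i\beta_i.$$
By (21), $c_i/\gamma\le\mathbb E[d_j]\le2$, and (19) holds for $P_j$. The tuple therefore belongs to $\mathcal H(P_j,n)$ for all $j$.

*Step 3: passage to the limit.* By compactness, one tuple $(\alpha_i,\beta_i)_{i=1}^k$ belongs to all the sets $\mathcal H(P,n)$. For a fixed $P\in\mathcal Q$, the sets of vectors $c\in[0,2\gamma]^k$ satisfying (19) are nonempty, compact and decreasing in $n$. A vector in their intersection satisfies
$$\sum_ic_i\alpha_i\le P\le\sum_ic_i\beta_i\quad\text{a.s.}$$
Hence $P=\sum_ic_i\big(\alpha_i+\theta(\beta_i-\alpha_i)\big)$ for a measurable function $\theta$ with values in $[0,1]$. This represents $P$ as a convex combination of elements of the classes $\mathcal R(\alpha_i,\beta_i)$. These classes are contained in $\mathcal Q$, and (i) follows. □

**Corollary 2** *On a nonatomic standard space, let $\mathcal Q$ be compact in the norm of $\mathcal L_1$, for example finite dimensional. Then the statements of Theorem 1 hold if and only if $\mathcal Q$ is the convex hull of $k$ measures.*

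*Proof* If $\mathcal R(\alpha,\beta)\subset\mathcal Q$, then $[\alpha,\beta]$ is a closed bounded subset of $\mathcal C$, so it is norm compact. On a nonatomic space this forces $\alpha=\beta$. □

In particular, every positive integer is the smallest admissible $k$ for some set $\mathcal Q$.

## 7 The law invariant case

Let again $\Omega=[0,1)$. The set $\mathcal Q$ is *law invariant* if it contains, with each of its densities, all densities having the same distribution.

For a constant $\Gamma\ge1$, the class $\mathcal R(1,\Gamma)$ is law invariant. Its support function at $V$ is the root $x$ of the equation $\Gamma\,\mathbb E[(V-x)_+]=\mathbb E[(V-x)_-]$. This root is the *expectile* of $V$ at level $\Gamma/(1+\Gamma)$; see [5].

**Theorem 2** *If $\mathcal Q$ is law invariant, then exactly one of the following alternatives holds.*

(A) *$\mathcal Q=\mathcal R(1,\Gamma)$ for some constant $\Gamma\ge1$. In this case statements (ii)–(vi) hold with $k=1$.*

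(B) *There exist $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $1\le k\le cn$, each of the statements (ii)–(vi) fails for some finite linear data on the partition of $\Omega$ into $n$ equal intervals.*

*Proof* By Theorem 1, the second assertion of (A) follows from the first, and (A) excludes (B). Suppose that $\mathcal Q$ is not of the form (A), and put
$$\Gamma=\sup_{d\in\mathcal Q}\frac{\operatorname{ess\,sup}d}{\operatorname{ess\,inf}d}\in(1,\infty].$$
We first find $V\in\mathcal L_\infty$ and $\Gamma'\in(1,\Gamma)$ such that
$$\sigma(V)<0<\mathbb E[\Gamma'V_+-V_-].\tag{22}$$
If $\Gamma<\infty$, then $\mathcal Q$ is a proper subset of $\mathcal R(1,\Gamma)$. By (3), some $V$ satisfies $\sigma(V)\le0<\mathbb E[\Gamma V_+-V_-]$. We subtract a small constant and take $\Gamma'$ close to $\Gamma$. If $\Gamma=\infty$, we take $V=2\cdot\mathbb 1_E-1$, where $P_0(E)>0$ and $\delta(P_0(E))<\frac12$, and let $\Gamma'$ be large.

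By approximation, we may assume that $V$ takes nonzero values $v(1),\dots,v(t_0)$ on $t_0$ intervals of equal length. Since $\Gamma'<\Gamma$, there exist $d\in\mathcal Q$ and a number $\theta>0$ for which the disjoint events $\{d\le\theta\}$ and $\{d\ge\Gamma'\theta\}$ both have positive probability. Choose $n_0$ so that $t_0/n_0$ is less than both probabilities. Choose $c>0$ so that
$$2t_0c<1,\qquad\sigma(V)+\|V\|_\infty\,\delta(2t_0c)<0.$$

Let $n\ge n_0$ and $1\le k\le cn$. Then $M=\lfloor n/t_0\rfloor>k$. Label $t_0M$ of the $n$ intervals by the elements of $\{1,\dots,t_0\}\times\{1,\dots,M\}$. The marginal $K$ of $\mathcal Q$ on the $n$ intervals is invariant under all permutations. We verify (12).

Some density with the distribution of $d$ is at least $\Gamma'\theta$ on the intervals $(t,1)$ with $v(t)>0$, and at most $\theta$ on those with $v(t)<0$. By (22),
$$\sigma_K(v^1)\ge\frac\theta n\sum_t\big[\Gamma'v_+(t)-v_-(t)\big]>0.$$

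The random variable $v^1+\dots+v^{M-k}$ vanishes on a set of measure at most $t_0(k+1)/n\le2t_0c$. It can be redefined on that set so as to have the distribution of $V$. Since $\sigma$ is law invariant,
$$\sigma_K(v^1+\dots+v^{M-k})\le\sigma(V)+\|V\|_\infty\,\delta(2t_0c)<0.$$
Lemmas 4 and 3 now give (B). □

**Corollary 3** *Alternative (B) holds for the dual sets of Average Value at Risk, which consist of the probability densities bounded by $1/\lambda$, where $0<\lambda<1$. It also holds for $\chi^2$ balls (with $p=2$) and relative entropy balls (with $p=\infty$) of positive radius around $P_0$.*

*Proof* These sets are convex, weakly compact and law invariant. Each contains a density that vanishes on a set of positive measure, whereas no class $\mathcal R(1,\Gamma)$ does. □

The linear growth in (B) is of the correct order, by a standard application of Helly's theorem.

**Proposition 2** *Let the probability space and $\mathcal Q$ be as in Sect. 2, and let $\mathcal B$ be a partition with $n$ cells. Statement (v) holds with $k=n$ whenever $Y$ and the elements of $\mathcal X$ are constant on the cells. Statement (iii) holds with $k=n$ for finite linear data on $\mathcal B$.*

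*Proof* We work in the space of outcomes that are constant on the cells, which has dimension at most $n$. The sets $A_P=\{X:X\succeq_PY\}$ are closed and convex. If the compact convex set $\mathcal X$ misses their intersection, then by Helly's theorem some subfamily of at most $n+1$ of the sets $\mathcal X$ and $A_P$ has empty intersection. All $A_P$ contain $Y$, so $\mathcal X$ belongs to this subfamily. This proves (v).

For (iii), we restrict the thresholds defining $A_P$ to $[a,b]$ and apply the same argument to $\mathcal X=G(\{z\in Z_0:f(z)\le t\})$, for each $t<\operatorname{val}(\mathcal Q)$. □

Proposition 2 also shows that the equivalence in Theorem 1 does not extend to finite probability spaces. On a space with $n$ points, (v) holds with $k=n$ for every $\mathcal Q$, while (i) forces $\mathcal Q$ to be a polytope. We have not determined the smallest admissible $k$ for a given set on a fixed finite space.
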